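# The Cube-Root Barrier: Sharp Limits on Attention-Sink Growth under Small-Step SGD in a Simplified Bigram-Backcopy Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo et al. (2024) explain attention sinks by *mutual reinforcement*: a small value state draws attention to a token, and that attention shrinks the value state further. In their simplified model of the Bigram-Backcopy task, with the sink's value held fixed, gradient flow raises the sink logits as $\frac12\log t$. We determine how much of this growth survives when the sink logits and the sink value are trained together on sampled sequences.

We keep the other weights fixed and assume positive bigram probabilities and a sufficiently long context. We consider SGD with step size at most a small constant $\bar\eta$ and step-to-batch ratio at most $\bar\eta/\log(t+2)$. For every such schedule, even an adaptive one, with high probability no sink logit exceeds $\frac13\log n+O(1)$ after $n$ samples, and the excess risk is $\Omega(n^{-2/3})$. Both bounds are attained, and we identify the optimal constant in the growth of the sink as the context length tends to infinity. With a constant small step size $\eta$ and batch size $B$, the sink logits settle near a common level $\log(B/\eta)+O(1)$ for an exponentially long time. The obstruction is gradient noise in the sink's value state. Fixing that state at zero restores the exponent $\frac12$ and gives excess risk $O(n^{-1}\log n)$.

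## 1 Introduction

An attention head that has nothing to contribute to a prediction often shows three signatures:

- **Attention sinks** (Xiao et al., 2023): most of its attention goes to one token, typically the initial token $\langle\texttt s\rangle$.
- **Value-state drains** (Guo, Kamigaito and Watanabe, 2024): that token has an unusually small value state.
- **Sink-logit concentration** (Guo et al., 2024): late in training, the logits that different queries give to the sink level off at nearly the same large value.

Guo et al. (2024) study these signatures on the Bigram-Backcopy (BB) task, in a model whose trainable variables are the sink logits $\alpha$ and the sink value $\beta$. Their Theorem 2 concerns gradient flow, with the token counts of the context treated as constants. With $\beta$ fixed at a constant vector, $\alpha$ grows as $\frac12\log t$. With $\alpha$ fixed at a large constant vector, $\beta$ drains. The joint flow has stationary points with equal logits at every level. They read the first two statements as a feedback loop, and they note that the third does not explain why the level reached in practice is large.

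We show that under sampling noise the loop has a second branch, of the opposite sign. The sink's value state absorbs the gradient noise of the queries that attend to it, and a noisy value state repels attention. Larger steps strengthen the repulsion faster than the attraction, which limits how quickly a sink can form. Our results concern the same two-variable model, with positive bigram probabilities, long contexts, and the small-step schedules defined in Section 1.2.

1. In Section 2.1, we prove that every such schedule has $\max_v\alpha_v\le\frac13\log n+O(1)$ and excess risk $\Omega(n^{-2/3})$ after $n$ samples. The bounds hold at all times simultaneously, from any fixed initialization.
2. In Section 2.2, we find the growth exponent for each step size $t^{-a}$ with $0<a<1$. The choice $a=\frac13$ meets the barrier, including its constant up to a factor $1+O(1/M)$ at context length $M$. A short final phase meets the risk bound.
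3. In Section 2.3, we show that constant-step SGD has a stable phase with concentrated logits, and we compute its level.
4. In Section 2.4, we show that the barrier disappears when the sink value is fixed at zero.

| Training | Sink logit | Excess risk | Reference |
|---|---|---|---|
| Gradient flow, $\beta$ and counts fixed | $\frac12\log t+O(1)$ | | Guo et al. (2024) |
| SGD, $\beta$ fixed at $0$ | $\ge(\frac12-o(1))\log n$ | $O(n^{-1}\log n)$ | Proposition 4 |
| Joint SGD, best admissible schedule | $\frac13\log n+O(1)$ | $\Theta(n^{-2/3})$ | Theorems 1, 2 |
| Joint SGD, constant $\eta,B$, stable phase | $\log(B/\eta)+O(1)$ | | Theorem 3 |

*Table 1: Sink growth in the simplified BB model. The SGD rows hold with high probability.*

### 1.1 Related work

The closest results are Theorem 2 of Guo et al. (2024) and the work of Varre et al. (2026). The latter train values and attention logits jointly and prove that gradient flow polarizes attention. Both analyses are deterministic, so neither bounds the number of samples needed to form a sink. Ran-Milo (2026) proves that sinks are necessary for a trigger-conditional task, and Súkeník et al. (2026) compare the costs of sink and diagonal patterns. These two results concern representation rather than training.

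Chen et al. (2026) show that a sink concentrates gradients on its value state, and they bound the second moment of that gradient at fixed parameters. We determine the effect of this gradient noise on the sink over a whole run. Sinks with a learned value (Sun et al., 2024) and with a value fixed at zero (Miller, 2023; Xiao et al., 2023; Gu et al., 2024) are existing designs. Our results separate them polynomially in the BB model.

The idea that fast fluctuations of SGD create a slow drift is well established (Blanc et al., 2020; Li et al., 2022; Ziyin et al., 2024). Those works follow the drift along a manifold of minimizers or a symmetry direction. Here the minimizer is at infinity, the drift opposes the signal, and the bound must be uniform over schedules. We use the perturbed Lyapunov function method (Kushner and Yin, 2003) and an excursion estimate in the style of Hajek (1982). Liu et al. (2026) and Kühn et al. (2026) find one-third laws for learning peaked output distributions. Their loss exponent is already present under gradient flow, whereas ours comes from sampling noise.

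### 1.2 Preliminaries and notations

**The task.** The vocabulary $\mathcal V$ is split into nonempty sets of triggers $\mathcal T$ and non-triggers $\mathcal N$, with $k=|\mathcal N|$. After $\langle\texttt s\rangle$, the token $v_1$ is drawn from a fixed law on $\mathcal N$. A non-trigger $v$ is followed by a draw from $p_v=(p_{vw})_{w\in\mathcal V}$. A trigger is followed by a copy of the token before it. In the simplified model of Guo et al. (2024), token $w$ has the fixed value state $\xi_we_w\in\mathbb R^{\mathcal V}$, and the MLP outputs $\log p_v$ at a non-trigger $v$.

**Assumption A.** All $p_{vw}$ are positive, $\xi_w>0$ for $w\in\mathcal N$, and $\xi_w=0$ for $w\in\mathcal T$.

By *the task* we mean these data, excluding the context length $M$.

**The model.** As in the original analysis, we fix $M\ge4$ and use only the loss at non-triggers, where the head should be dormant. We use the actual random contexts in place of constant token counts. A sample is a BB sequence $v_1,\dots,v_M$, conditioned on $v:=v_M\in\mathcal N$, together with its next token $v'$.

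The query $v$ gives logit $\alpha_v$ to $\langle\texttt s\rangle$ and logit $0$ to the other $M$ tokens. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp\subset\mathbb R^{\mathcal V}$, and define

$$
s_v=\frac{e^{\alpha_v}}{e^{\alpha_v}+M},\qquad \ell_v=1-s_v,\qquad x=\frac1M\sum_{i=1}^M\Pi\,\xi_{v_i}e_{v_i},\qquad z=s_v\beta+\ell_vx .
$$

The prediction is $\mathrm{SoftMax}(\log p_v+z)$. We call $s_v/\ell_v=e^{\alpha_v}/M$ the *sink odds*. The component of $\beta$ along $\mathbf 1$ affects neither predictions nor gradients, so we take $\beta\in\mathbf 1^\perp$. The excess risk is

$$
\mathcal R(\alpha,\beta)=\mathbb E\,\mathrm{KL}\big(p_v\,\|\,\mathrm{SoftMax}(\log p_v+z)\big).
$$

**The algorithm.** At step $t=0,1,\dots$, SGD draws $B_t$ fresh independent samples. It updates $(\alpha,\beta)$ with a common step size $\eta_t>0$ on their mean cross-entropy. Both $\eta_t$ and $B_t$ may depend on the past. Write $\tau_t=\eta_t/B_t$ for the noise scale and $n_t=\sum_{i<t}B_i$ for the number of samples used. A schedule is *$\bar\eta$-admissible* if

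$$
\eta_t\le\bar\eta\qquad\text{and}\qquad\tau_t\le\bar\eta/\log(t+2)\qquad\text{for all }t .
$$

Below these caps, warmup, decay, restarts and growing batches are all allowed. A constant schedule with $\eta\le\bar\eta$ is admissible until time $e^{\bar\eta/\tau}-2$.

**Constants of the model.** Let $\pi_v$ be the law of the query, $m_v=\mathbb E[x\mid v]$, and $H_v=\operatorname{diag}(p_v)-p_vp_v^\top$. Define

$$
\sigma^2=\mathbb E\big[(x-m_v)^\top H_v(x-m_v)\big],\qquad J=\sum_v\pi_v\operatorname{tr}H_v,\qquad \Lambda=\Big(\frac{3\sigma^4}{2kJ}\Big)^{1/3}.
$$

Here $\sigma^2$ measures the fluctuation of the context and is of order $1/M$ (Lemma A.5). The constant $J$ measures the label noise.

## 2 Attention Sinks under SGD in the Bigram-Backcopy Task

Fix any initialization and any $\delta\in(0,1)$. The constants $M_0$ and $C_0$ depend only on the task. The threshold for "sufficiently small $\bar\eta$" and the constant $C$ may also depend on $M$, the initialization, $\delta$, and the parameters $a,\gamma,\varepsilon$ where these appear. All proofs are in Appendix A.

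### 2.1 No admissible schedule beats the cube root

**Theorem 1 (Cube-root barrier).** *Let Assumption A hold, let $M\ge M_0$, and let $\bar\eta$ be sufficiently small. For every $\bar\eta$-admissible schedule, with probability at least $1-\delta$, the following hold for all $t\ge1$.*

*(a) (Sinks grow slowly) The mean sink odds satisfy*

$$
\frac1k\sum_{v\in\mathcal N}\frac{e^{\alpha_v(t)}}{M}\le\Big(1+\frac{C_0}M\Big)\Lambda\,n_t^{1/3}+C .
$$

*In particular, $\max_v\alpha_v(t)\le\frac13\log n_t+C$.*

*(b) (The risk decays slowly) $\mathcal R(\alpha(t),\beta(t))\ge n_t^{-2/3}/C$.*

**The mechanism behind the barrier.** The following informal calculation explains the exponent and the constant. Suppose that there is one query token and that $x$ has mean zero, and let $u=1/\ell$ be one plus the sink odds. To leading order, one step gives

$$
\mathbb E\,\Delta u\approx\eta\big(\sigma^2/u-\beta^\top H_v\beta\big).
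$$

The first term moves attention away from the fluctuating context. The second moves it away from an imperfectly drained sink. SGD leaves $\beta$ with covariance about $\frac\tau2I$, so

$$
\mathbb E\,\Delta u\approx\frac{\eta\sigma^2}{u}-\frac{\eta^2J}{2B}\le\frac{B\sigma^4}{2Ju^2}\qquad\text{for every }\eta .
$$

Each sample therefore adds at most about $3\sigma^4/(2J)$ to $u^3$.

The proof cannot assume that $\beta$ is in equilibrium, because the schedule may change at every step. We instead add to $u$ a quadratic polynomial in $\beta$ that does not depend on the schedule. The corrected variable obeys a vector version of this drift formula at each step (Lemma A.4).

### 2.2 The barrier is attained

**Theorem 2 (Matching schedules).** *Let Assumption A hold, let $M\ge M_0$, and fix $a\in(0,1)$ and $\gamma>0$. Let $\bar\eta$ be sufficiently small, and take $B_t=1$ and $\eta_t=\min\{\bar\eta/\log(t+3),\ \gamma(t+1)^{-a}\}$.*

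*(a) (All polynomial rates) With probability at least $1-\delta$, for every $v$,*

$$
\alpha_v(t)=\min\Big\{a,\frac{1-a}2\Big\}\log t+O(1)\qquad(t\to\infty).
$$

*(b) (The optimal constant) If $a=\frac13$ and $\gamma=\sigma^2/(J\Lambda)$, then with probability at least $1-\delta$, for all large $t$,*

$$
\frac1k\sum_{v\in\mathcal N}\frac{e^{\alpha_v(t)}}M\ge\Big(1-\frac{C_0}M\Big)\Lambda\,t^{1/3}.
$$

*(c) (The optimal risk) For all large $n$, run the schedule in (b) for $n$ steps. An admissible continuation of $O(\log n)$ steps, using $o(n)$ further samples, reaches $\mathcal R\le Cn^{-2/3}$ with probability at least $1-\delta$.*

For $a>\frac13$, the sink is limited by the sum of the step sizes. For $a<\frac13$, it is limited by noise, and a more slowly decaying step size gives a *weaker* sink.

### 2.3 The noise scale sets the level of the stable phase

With random contexts, gradient flow has no finite resting point: all sink logits tend to infinity (see the proof of Lemma A.3). Constant-step SGD does have a stable phase.

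**Theorem 3 (Stable phase and sink-logit concentration).** *Let Assumption A hold, let $M\ge M_0$ and $\varepsilon>0$, and let $\bar\eta$ be sufficiently small. Take a constant step size $\eta\le\bar\eta$ and batch size $B$, and set $\tau=\eta/B$. With probability at least $1-\delta$,*

$$
\Big|\alpha_v(t)-\log\frac B\eta-\log\frac{2M\sigma^2}{J}\Big|\le\varepsilon+\frac{C_0}M
$$

*for every $v\in\mathcal N$ and every $t$ with $C/(\eta\tau^2)\le t\le e^{\bar\eta/\tau}-2$.*

The time window is nonempty once $\tau$ is small. The common level is large because the noise scale is small, and doubling the batch size raises it by $\log 2$. Since $M\sigma^2$ is of order one, the level stays bounded as the context length grows at fixed $\tau$.

### 2.4 Fixing the sink value removes the barrier

**Proposition 4 (Zero-valued sink).** *Let Assumption A hold. Fix $\beta=0$ and train only $\alpha$, with $B_t=1$ and deterministic steps $\eta_t\le\bar\eta$, where $\bar\eta$ is sufficiently small. Put $S_t=\sum_{i<t}\eta_i$. For each $t\ge1$, with probability at least $1-\delta$,*

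$$
\min_v\alpha_v(t)\ge\tfrac12\log S_t-C\qquad\text{and}\qquad\mathcal R\le C/S_t .
$$

The admissible schedule $\eta_t=\bar\eta/\log(t+3)$ thus reaches risk $O(n^{-1}\log n)$. Theorem 1 applies even when $\beta(0)=0$. Starting from a perfectly drained sink, allowing its value to train therefore costs a factor of order at least $n^{1/3}/\log n$ in excess risk.

## 3 Conclusions

In the simplified BB model with long contexts, the optimal growth of a sink logit under admissible joint SGD is $\frac13\log n$, and the optimal excess risk is $\Theta(n^{-2/3})$. Both rates come from a balance between two fluctuations. Those of the context push attention onto the sink, and those of the sink's value push it off. The same balance fixes the level of the stable phase.

The results do not cover large steps, separate step sizes for $\alpha$ and $\beta$, adaptive preconditioners such as Adam, or training of the remaining weights. We have not tested them on pretrained language models. Theorem 3 suggests one such test: late in training, add zero-mean noise to the sink's value state and measure whether the sink logit falls.

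## Appendix A. Proofs of Theorems 1–3 and Proposition 4

Constants $c,C$ and $O(\cdot)$ now depend only on the task and $M$. Primed constants may also depend on the initialization, $\delta$ and the accuracy parameters. The notation $O_*(\cdot)$ hides dependence on the task alone. We allow failure probabilities that are fixed multiples of $\delta$.

We write $|\cdot|$ for the Euclidean norm, $\Delta$ for a one-step increment, and $\mathbb E_t$ for expectation given the past and $(\eta_t,B_t)$. We often omit $t$, and we assume $\bar\eta\le1$. Matrices acting on value states are restricted to $\mathbf 1^\perp$, where each $H_v$ is positive definite. Define

$$
\varphi_v(z)=\log\sum_wp_{vw}e^{z_w}-\langle p_v,z\rangle,\qquad u_v=\frac1{\ell_v},\qquad r=|\beta|+|\ell|_1,\qquad\mathcal E=|\ell|_1+|\beta|^2+\tau .
$$

Then $\mathcal R=\mathbb E\varphi_v(z)$, and $r^2\le2\mathcal E$ when $r\le1$.

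For one sample, let $g=\mathrm{SoftMax}(\log p_v+z)-e_{v'}$. Then $|g|\le\sqrt2$ and $\mathbb E[g\mid v,x]=\nabla\varphi_v(z)$. Let $G$ be the batch mean of $s_vg$, and let $F_w$ be the batch mean of $1\{v=w\}s_v\langle g,x-\beta\rangle$. The SGD update is

$$
\Delta\beta=-\eta G,\qquad\Delta\alpha_v=\eta\ell_vF_v,\qquad\Delta u_v=(u_v-1)(e^{\eta\ell_vF_v}-1).\tag{1}
$$

Suppose $|\beta|\le1$. Since $(u_v-1)\ell_v=s_v$, a step changes $(u,\beta)$ by at most $C\eta$. Replacing one sample changes the updated $(u,\beta)$ by at most $C\eta/B$.

### A.1 Technical lemmas

**Lemma A.1.** *Given $v$, the variable $x$ is not constant. With $y_v=\ell_v+s_v|\beta|$, we have $\mathbb E[\varphi_v(z)\mid v]\ge c\min\{y_v^2,y_v\}$. Moreover,*

$$
c\min\{r^2,1\}\le\mathcal R\le Cr^2,\tag{2}
$$

$$
\langle\beta,\nabla_\beta\mathcal R\rangle-\sum_v\partial_{\alpha_v}\mathcal R=\mathbb E\big[s_v\langle\nabla\varphi_v(z),z\rangle\big]\ge\mathbb E[s_v\varphi_v(z)].\tag{3}
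$$

*Proof.* The function $\varphi_v$ is convex with bounded Hessian. At $0$, its value and gradient vanish and its Hessian is $H_v$. Hence $c\min\{|z|^2,|z|\}\le\varphi_v(z)\le C|z|^2$ on $\mathbf 1^\perp$.

Take a possible first token $w$ and a trigger $j$. The contexts $(w,w,w,\dots,w,v)$ and $(w,j,w,\dots,w,v)$ have positive probability and different values of $x$. Their outputs $z,\tilde z$ satisfy $|z-\tilde z|\ge c\ell_v$ and $|z|\ge s_v|\beta|-C\ell_v$. Thus $\max\{|z|,|\tilde z|\}\ge cy_v$, which gives the first bound.

The inequalities $y_v\ge\frac12\min\{1,\ell_v+|\beta|\}$ and $|z|\le Cr$ give (2). The identity in (3) follows from $\beta-\ell_v(\beta-x)=z$, and the inequality follows from convexity. ∎

**Lemma A.2 (Excursions).** *Let $Z_t$ be adapted, and let $t_0\le t_1$ be stopping times with $Z_{t_0}\le0$ when $t_0<\infty$. Let $D>0$, and let $\theta_t,L_t>0$ be deterministic and nondecreasing. Suppose that for $t_0\le t<t_1$:*

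*(i) if $Z_t\le0$, then $Z_{t+1}\le D$;*

*(ii) if $Z_t>0$, then replacing one sample changes $Z_{t+1}$ by at most $K_t\eta_t/B_t$, and $\mathbb E_t\Delta Z\le-\theta_tK_t^2\eta_t\tau_t$, for some deterministic $K_t$.*

*Then $Z_t\le D+L_t$ for all finite $t\in[t_0,t_1]$, except with probability at most $\sum_{t\ge1}e^{-\theta_tL_t}$.*

*Proof.* If a function $f$ of independent variables changes by at most $c_i$ when the $i$th is replaced, then $\mathbb Ee^{\theta(f-\mathbb Ef)}\le e^{\theta^2\sum c_i^2/8}$ (McDiarmid, 1989). Under (ii), this gives $\mathbb E_te^{\theta\Delta Z}\le1$ for $0\le\theta\le\theta_t$.

An excursion above $0$ that begins at time $i$ has $Z_i\le D$. The process $e^{\theta_iZ_t}$, stopped at $t_1$ or at the end of the excursion, is a nonnegative supermartingale. By the maximal inequality, the excursion exceeds $D+L_i$ with probability at most $e^{-\theta_iL_i}$. Summing over $i$ proves the lemma. ∎

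**Lemma A.3 (Localization).** *For $\rho\in(0,\frac12]$ there are $S,C'$ such that the following holds for all sufficiently small $\bar\eta$ and every $\bar\eta$-admissible schedule. Let $t_0=\inf\{t:\sum_{i<t}\eta_i\ge S\}$. With probability at least $1-\delta$, we have $|\alpha|+|\beta|\le C'$ for all $t\le t_0$, and $r\le\rho$ for all $t\ge t_0$.*

*Proof.* **Step 1. Gradient flow has $r\to0$.** By (3), $|\beta|^2/2-\sum_v\alpha_v$ is nonincreasing along the flow. Hence $\sum_v\alpha_v$ is bounded below, and $\max_vs_v\ge c'$ at all times. Since $\mathcal R$ is nonincreasing, Lemma A.1 shows that $\beta$ is bounded.

In the variables $(s,\beta)$, the flow is $\dot s_v=-(s_v\ell_v)^2\partial_{s_v}\mathcal R$ and $\dot\beta=-\nabla_\beta\mathcal R$. This field is smooth on $[0,1]^k\times\mathbf 1^\perp$. By LaSalle's principle, $\nabla_\beta\mathcal R$ and all $s_v\ell_v\partial_{s_v}\mathcal R$ vanish at each limit point. There (3) and Lemma A.1 give, for each $v$, either $s_v=0$, or $\ell_v=0$ and $\beta=0$. As some $s_v$ is positive, the limit set lies in $\{0,1\}^k\times\{0\}$. It is connected, so it is a single point.

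Suppose that $s_v\to0$. Then $\dot\alpha_v/(s_v\ell_v)\to\pi_v\mathbb E[\langle\nabla\varphi_v(x),x\rangle\mid v]>0$. So $\alpha_v$ is eventually increasing, a contradiction. Thus $r\to0$.

**Step 2. SGD follows the flow until $t_0$.** By (2), choose $\varepsilon_0$ such that $\mathcal R\le3\varepsilon_0$ implies $r\le\rho$. Choose $S$ such that the flow has $\mathcal R\le\varepsilon_0/2$ at time $S$. Within distance $1$ of the flow's path on $[0,S+1]$, the sample gradients are bounded and Lipschitz.

Stop SGD at $t_0$ or on leaving this region. Its accumulated noise is a martingale $X_t$ with $\mathbb E|X_t|^2\le C'(S+1)\bar\eta$. By the discrete Gronwall inequality, iterate $t$ is within $C'(\bar\eta+\sup_i|X_i|)$ of the flow at time $\sum_{i<t}\eta_i$. By Doob's inequality, this distance tends to $0$ in probability as $\bar\eta\to0$, uniformly over schedules. With probability at least $1-\delta/2$, the iterates are therefore bounded until $t_0$, and $\mathcal R\le\varepsilon_0$ at $t_0$ if $t_0<\infty$.

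**Step 3. SGD stays close.** When $r\le\frac12$, (3) gives $|\nabla\mathcal R|\ge c\mathcal R$. On $|\beta|\le3$, the risk has bounded second derivatives in $(\alpha,\beta)$ and is Lipschitz in $(u,\beta)$. For $\varepsilon_0<\mathcal R\le3\varepsilon_0$ and small $\bar\eta$, it follows that

$$
\mathbb E_t\Delta\mathcal R\le-\eta|\nabla\mathcal R|^2+C\eta^2\le-c\varepsilon_0^2\eta .
$$

Apply Lemma A.2 to $Z=\mathcal R-\varepsilon_0$, with $t_1$ the first time after $t_0$ that $\mathcal R>3\varepsilon_0$. Take $K_t=C$, $D=L_t=\varepsilon_0$ and $\theta_t=c\varepsilon_0^2\log(t+2)/\bar\eta$. Then $t_1=\infty$ except with probability $\sum_{t\ge1}(t+2)^{-c\varepsilon_0^3/\bar\eta}$, which is at most $\delta/2$ for small $\bar\eta$. ∎

From now on, $t_1$ is the first time $t\ge t_0$ with $r>\rho$. All martingale arguments are stopped at $t_1$ and are run on the event that the bounds of Lemma A.3 hold up to $t_0$.

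### A.2 The drift of the sink odds

Let $T_v=\nabla^3\varphi_v(0)$, and set

$$
H=\sum_v\pi_vH_v,\qquad b_v=\pi_vH_vm_v,\qquad q_v=H^{-1}b_v,\qquad d_v=\pi_v\mathbb E[x^\top H_vx\mid v].
$$

Define the $k\times k$ matrix $A$, symmetric matrices $N_v$, and the vector $\kappa\in\mathbb R^k$ by

$$
A_{vw}=d_v1\{v=w\}-b_v^\top H^{-1}b_w,\qquad\kappa_v=\tfrac12\operatorname{tr}N_v,
$$

$$
\beta^\top N_v\beta=\pi_v\beta^\top H_v\beta-\frac{\pi_v}2T_v[\beta,\beta,m_v]+\frac12\sum_w\pi_wT_w[\beta,\beta,q_v].
$$

Write $\sigma_v^2=\mathbb E[(x-m_v)^\top H_v(x-m_v)\mid v]$, which is positive by Lemma A.1. Completing the square gives, for $y\in\mathbb R^k$,

$$
y^\top Ay=\sum_v\pi_v\sigma_v^2y_v^2+\min_\beta\sum_v\pi_v(\beta+y_vm_v)^\top H_v(\beta+y_vm_v).\tag{4}
$$

Hence $A$ is positive definite. Put $\nu=A^{-1}\kappa$ and $\|y\|=(y^\top A^{-1}y)^{1/2}$.

Since $H$ is positive definite, the equation $Q_vH+HQ_v=N_v$ has a unique symmetric solution. Taking traces gives $\operatorname{tr}(Q_vH)=\kappa_v$. Define the *corrected odds* $U$ and an auxiliary function $\Theta$ by

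$$
U_v=u_v+\langle q_v,\beta\rangle-\beta^\top Q_v\beta,\qquad\Theta=|\beta|^2-\mathbf 1^\top A^{-1}U .
$$

**Lemma A.4 (One-step drift).** *If $r+\eta\le c$, then*

$$
\mathbb E_t\Delta U=\eta\big[A\ell-\tau\kappa+O((r+\eta)\mathcal E)\big],\qquad\mathbb E_t|\Delta U|^2\le C\eta\mathcal E,\tag{5}
$$

$$
\mathbb E_t\Delta|\beta|^2\le\eta\big[-c|\beta|^2+C|\ell|^2+C\tau\big],\tag{6}
$$

$$
\mathbb E_t\Delta\Theta\le\eta\,[-c\mathcal E+C\tau].\tag{7}
$$

*Proof.* Since $z=\beta+\ell_v(x-\beta)$, Taylor's theorem gives

$$
s_v\nabla\varphi_v(z)=H_v\beta+\ell_vH_vx+\tfrac12T_v[\beta,\beta,\cdot]+O(r\mathcal E).
$$

Therefore

$$
\mathbb E_tG=H\beta+\sum_wb_w\ell_w+\frac12\sum_w\pi_wT_w[\beta,\beta,\cdot]+O(r\mathcal E),
$$

$$
\mathbb E_tF_v=\langle b_v,\beta\rangle+d_v\ell_v+\frac{\pi_v}2T_v[\beta,\beta,m_v]-\pi_v\beta^\top H_v\beta+O(r\mathcal E).
$$

For one sample, $s_vg=p_v-e_{v'}+O(r)$ has covariance $H+O(r)$. Both means above are $O(r)$, so

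$$
\mathbb E_tGG^\top=H/B+O(r/B+r^2),\qquad\mathbb E_t\big(|F|^2+|G|^2\big)\le C(1/B+r^2).\tag{8}
$$

By (1), $\mathbb E_t\Delta u_v=\eta s_v\mathbb E_tF_v+O(\eta^2\ell_v)=\eta[\mathbb E_tF_v+O((r+\eta)\mathcal E)]$. Because $Hq_v=b_v$, the terms linear in $\beta$ cancel in

$$
\mathbb E_t\Delta\big(u_v+\langle q_v,\beta\rangle\big)=\eta\big[(A\ell)_v-\beta^\top N_v\beta+O((r+\eta)\mathcal E)\big].
$$

Next, $\Delta(\beta^\top Q_v\beta)=-2\eta\beta^\top Q_vG+\eta^2G^\top Q_vG$. Using $2\beta^\top Q_vH\beta=\beta^\top N_v\beta$ and (8), we get

$$
\mathbb E_t\Delta(\beta^\top Q_v\beta)=\eta\big[-\beta^\top N_v\beta+\tau\kappa_v+O((r+\eta)\mathcal E)\big].
$$

Subtracting the last two displays gives the first part of (5). The second part follows from $|\Delta U|\le C\eta(|F|+|G|)$ and (8).

For (6), use $\mathbb E_tG=H\beta+O(|\ell|+|\beta|^2)$ to get

$$
\eta^{-1}\mathbb E_t\Delta|\beta|^2\le-2\beta^\top H\beta+C\big(|\beta||\ell|+|\beta|^3+\tau+\eta r^2\big).
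$$

Young's inequality and the smallness of $r+\eta$ give (6). Finally, (5) and (6) bound $\eta^{-1}\mathbb E_t\Delta\Theta$ by $-|\ell|_1-c|\beta|^2+C\tau+C(r+\eta)\mathcal E$, which gives (7). ∎

**Lemma A.5 (Long contexts).** *For $M\ge M_0$, the quantity $M\sigma^2$ lies between two positive constants depending only on the task, and*

$$
(A^{-1})_{vw}=\frac{1+O_*(1/M)}{\sigma^2},\qquad\nu_v=\big(1+O_*(1/M)\big)\frac J{2\sigma^2}>0 .
$$

*Consequently, for every $y\ge0$,*

$$
\|y\|=\big(1+O_*(1/M)\big)\frac{|y|_1}\sigma,\qquad\langle\nu,y\rangle=\big(1+O_*(1/M)\big)\frac{J|y|_1}{2\sigma^2}.\tag{9}
$$

*Proof.* **Step 1. Means.** Before conditioning, the pairs $P_i=(v_{i-1},v_i)$ form a finite Markov chain on the pairs that are not both triggers. By Assumption A, it is irreducible and aperiodic. Let $\mu$ be the stationary law of $v_i$, and put $m=\Pi\sum_w\mu_w\xi_we_w$. Then $m\ne0$, because $(\mu_w\xi_w)_w$ has both zero and positive entries.

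Geometric mixing gives $\pi_v\to\mu_v/\mu(\mathcal N)>0$. It also gives $\mathbb P(v_i=w\mid v_M=v)=\mu_w+O_*(\vartheta^i+\vartheta^{M-i})$ for some $\vartheta<1$. Hence $m_v=m+O_*(1/M)$, and $\bar q:=\sum_vq_v=m+O_*(1/M)$.

**Step 2. Variances.** Let $f(P_i)=\Pi\xi_{v_i}e_{v_i}-m$, and let $\mathsf K$ be the transition operator. Solve the Poisson equation $f=\hat f-\mathsf K\hat f$. Then $M(x-m)$ differs by $O_*(1)$ from the martingale

$$
\sum_{i=3}^{M-1}\big[\hat f(P_i)-\mathsf K\hat f(P_{i-1})\big].
$$

If its increments vanished on every allowed transition, $f$ would sum to zero on every cycle. For $w\in\mathcal N$ and $j\in\mathcal T$, the cycles $www\cdots$ and $wjwj\cdots$ would then give $\Pi\xi_we_w=m=\frac12\Pi\xi_we_w$, which is false. So the martingale has second moment of order $M$.

Conditioning on $v_M\in\mathcal N$ changes this by at most constant factors, since that event has probability at least $\min p_{vw}$ given any history up to time $M-1$. Thus $\mathbb E|x-m|^2$ is of order $1/M$. By Step 1, so is $\sigma^2$.

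**Step 3. Inverting $A$.** We have $(A\mathbf 1)_v=\pi_v\sigma_v^2+\langle b_v,m_v-\bar q\rangle=O_*(1/M)$. Taking $y=\mathbf 1$ and testing $\beta=-m$ in (4) gives $\mathbf 1^\top A\mathbf 1=\sigma^2+O_*(M^{-2})$. As $M\to\infty$, the form (4) converges to one that vanishes only when $y_vm$ is independent of $v$, that is, only on multiples of $\mathbf 1$.

Write $A$ in blocks along $\mathbf 1/\sqrt k$ and its orthogonal complement. The complementary block has inverse $O_*(1)$, and the off-diagonal block is $O_*(1/M)$. The Schur complement is therefore $\sigma^2/k+O_*(M^{-2})$. Block inversion yields

$$
A^{-1}=\mathbf 1\mathbf 1^\top/\sigma^2+O_*(1).
$$

Finally, $\kappa=O_*(1)$ and

$$
\sum_vN_v=H-\frac12\sum_v\pi_vT_v[\cdot,\cdot,m_v-\bar q]=H+O_*(1/M).
$$

So $\sum_v\kappa_v=J/2+O_*(1/M)$, and the formula for $\nu=A^{-1}\kappa$ follows. ∎

### A.3 Proof of Theorem 1: The cube-root barrier

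Let $\omega=\min\{\langle\nu,y\rangle:y\ge0,\ \|y\|=1\}$, which is positive by Lemma A.5. Fix a small $\varepsilon>0$, take $\rho+\bar\eta\le c\varepsilon$, and apply Lemma A.3. Define

$$
\Psi=\|U\|+\varepsilon\Theta .
$$

**Step 1. A drift bound valid for every step size and batch size.** Suppose $r\le\rho$. Then $U=u+O(|\beta|)$ is positive, $1/\|U\|\le C\rho$, and $\langle U,\ell\rangle=k+O(\rho\mathcal E)$. Concavity of the square root gives

$$
\Delta\|U\|\le\frac{U^\top A^{-1}\Delta U+\frac12\|\Delta U\|^2}{\|U\|}.
$$

Since $U^\top A^{-1}(A\ell-\tau\kappa)=\langle U,\ell\rangle-\tau\langle\nu,U\rangle$, (5) implies

$$
\mathbb E_t\Delta\|U\|\le\eta\Big[\frac k{\|U\|}-\omega\tau+C(\rho+\bar\eta)\mathcal E\Big].
$$

Adding $\varepsilon$ times (7) absorbs the term in $\mathcal E$:

$$
\mathbb E_t\Delta\Psi\le\frac{\eta k}{\|U\|}-(\omega-C\varepsilon)\frac{\eta^2}B .
$$

Also $|\Theta|\le C\|U\|$, so $\Psi=(1+O(\varepsilon))\|U\|$. Set aside $-\varepsilon\eta^2/B$ and maximize the remaining quadratic over $\eta$. This gives

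$$
\mathbb E_t\Delta\Psi\le\frac{\Gamma B}{\Psi^2}-\varepsilon\eta\tau,\qquad\Gamma=(1+C\varepsilon)\frac{k^2}{4\omega}.\tag{10}
$$

**Step 2. Comparison with a cube root.** Choose $C'\ge1$ with $\Psi_{t_0}\le C'$, and put

$$
\bar\Psi_t=(3\Gamma n_t+C'^3)^{1/3},\qquad Z_t=\Psi_t-\bar\Psi_t-1 .
$$

The value $\bar\Psi_{t+1}$ is determined before batch $t$ is drawn. For small $\bar\eta$ we have $|\Delta\Psi|\le\frac12$.

We claim that $\mathbb E_t\Delta Z\le-\varepsilon\eta\tau$ whenever $Z_t>0$ and $t_0\le t<t_1$. If $\Delta\bar\Psi\ge1$, then $\Delta Z\le-\frac12$ and the claim holds. Otherwise $\Psi_t>\bar\Psi_{t+1}$, and

$$
3\Gamma B_t=\bar\Psi_{t+1}^3-\bar\Psi_t^3\le3\bar\Psi_{t+1}^2\Delta\bar\Psi\le3\Psi_t^2\Delta\bar\Psi .
$$

The claim then follows from (10).

The function $\Psi$ is Lipschitz in $(u,\beta)$ on $|\beta|\le3$. Apply Lemma A.2 with $K_t=C$, $\theta_t=\varepsilon/C^2$, $D=1$ and $L_t=C''\log(t+2)$. For large $C''$ the failure probability is at most $\delta$. Outside this event and the failure event of Lemma A.3,

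$$
\Psi_t\le\bar\Psi_t+2+C''\log(t+2)\qquad\text{for all }t\ge t_0 .
$$

**Step 3. The constant.** Since $t\le n_t$, the logarithm can be absorbed into $\varepsilon n_t^{1/3}$ and a constant. Thus

$$
\|U(t)\|\le(1+C\varepsilon)\Big(\frac{3k^2n_t}{4\omega}\Big)^{1/3}+C' .
$$

Choose $\varepsilon$ so that $C\varepsilon\le1/M$. By (9), $\omega=(1+O_*(1/M))J/(2\sigma)$, and therefore

$$
\frac{|U(t)|_1}k\le\big(1+O_*(1/M)\big)\frac\sigma k\Big(\frac{3k^2\sigma n_t}{2J}\Big)^{1/3}+C'=\big(1+O_*(1/M)\big)\Lambda n_t^{1/3}+C' .
$$

As $e^{\alpha_v}/M=U_v+O(1)$, this proves (a) for $t\ge t_0$. Before $t_0$ the logits are bounded by Lemma A.3. Part (a) gives $\ell_v\ge c'n_t^{-1/3}$, so (b) follows from (2). ∎

### A.4 Proofs of Theorems 2 and 3: Matching schedules and the stable phase

Both theorems follow from one tracking lemma. Fix $\chi_1,\chi_2\ge0$, not both zero, and allow constants to depend on them. Since $\nu>0$, the strictly convex function

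$$
-\sum_v\log y_v+\chi_1\langle\nu,y\rangle+\tfrac12\chi_2\|y\|^2
$$

has a unique minimizer $W^\star$ in the positive orthant. With reciprocals taken entrywise,

$$
1/W^\star=\chi_1\nu+\chi_2A^{-1}W^\star.\tag{11}
$$

**Lemma A.6 (Tracking).** *For $\varepsilon_1>0$ there are $\rho,\zeta,C'>0$ such that the following holds for all sufficiently small $\bar\eta$. Take a deterministic admissible schedule, the time $t_0$ of Lemma A.3, and deterministic times $t_0\le t_2\le t_3\le\infty$ with $t_2$ finite. Let $(\lambda_t)_{t\ge t_2}$ be deterministic and nondecreasing, with $\lambda_t\ge1/\zeta$. Suppose that for $t_2\le t<t_3$ the numbers*

$$
\hat\chi_1=\lambda_t\tau_t,\qquad\hat\chi_2=\lambda_t(\lambda_{t+1}-\lambda_t)/\eta_t
$$

*are within $\zeta$ of $\chi_1,\chi_2$. Put $h_t=\eta_t/(\lambda_t\lambda_{t+1})$. Then, with probability at least $1-3\delta$,*

$$
\max_v\Big|\frac{e^{\alpha_v(t)}}{M\lambda_t}-W_v^\star\Big|\le\varepsilon_1\quad\text{for all }t\le t_3\text{ with }\sum_{i=t_2}^{t-1}h_i\ge C'\Big(1+\frac{|u(t_2)|}{\lambda_{t_2}}\Big).
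$$

*Proof.* Fix a small $\varepsilon$ and take $\rho+\bar\eta+\zeta\le c\varepsilon$. Define

$$
W=U/\lambda,\qquad\Phi=(1+\|W-W^\star\|^2)^{1/2}-1,\qquad Y=\Phi+\varepsilon\Theta/\lambda .
$$

**Step 1. Drift.** Suppose $r\le\rho$. We have $\Delta W=\Delta U/\lambda_{t+1}-h\hat\chi_2W$ and $\lambda\ell=1/W+O(\rho\lambda\mathcal E)$. By (5) and (11),

$$
\mathbb E_t\Delta W=h\big[A(1/W-1/W^\star)-\hat\chi_2(W-W^\star)+O(\zeta+(\rho+\bar\eta)\lambda\mathcal E)\big].
$$

Since $1\le\zeta\lambda$ and $h\le\zeta$, (5) also gives

$$
\mathbb E_t|\Delta W|^2\le Ch\zeta\big[\lambda\mathcal E+\hat\chi_2(1+\Phi)^2\big].
$$

Now $|W|\le C(1+\Phi)$ and $\|W-W^\star\|^2\ge\Phi(1+\Phi)$. Hence

$$
\langle W-W^\star,\,1/W-1/W^\star\rangle=-\sum_v\frac{(W_v-W_v^\star)^2}{W_vW_v^\star}\le-c\Phi .
$$

Concavity of the square root gives $(1+\Phi)\Delta\Phi\le(W-W^\star)^\top A^{-1}\Delta W+\frac12\|\Delta W\|^2$. Combining these estimates,

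$$
\mathbb E_t\Delta\Phi\le h\Big[-\frac{c\Phi}{1+\Phi}-(1-C\zeta)\hat\chi_2\Phi+C\zeta+C(\rho+\bar\eta+\zeta)\lambda\mathcal E\Big].
$$

Next, $\Delta(\Theta/\lambda)=\Delta\Theta/\lambda_{t+1}-h\hat\chi_2\Theta/\lambda$ and $|\Theta|/\lambda\le C(1+\Phi)$. By (7),

$$
\mathbb E_t\Delta(\Theta/\lambda)\le h\,[-c\lambda\mathcal E+C+C\hat\chi_2\Phi].
$$

As $\hat\chi_2\ge0$, we obtain $\mathbb E_t\Delta Y\le h[-c\Phi/(1+\Phi)+C\varepsilon]$. Moreover, $|Y-\Phi|\le C\varepsilon(1+\Phi)$, so $Y\ge-1$. There is thus a constant $C_1$, independent of small $\varepsilon$, such that

$$
\mathbb E_t\Delta Y\le-\varepsilon h\qquad\text{whenever }Y>C_1\varepsilon .\tag{12}
$$

**Step 2. Entrance.** Condition on the past at $t_2$. Stop when $Y\le C_1\varepsilon$, or at $t_1$ or $t_3$ if earlier. By (12) and optional stopping, the expected sum of the $h_i$ until then is at most $(Y_{t_2}+1)/\varepsilon$. By Markov's inequality, the sum is less than $(Y_{t_2}+1)/(\varepsilon\delta)$ except with probability $\delta$. This threshold is at most $C'(1+|u(t_2)|/\lambda_{t_2})$.

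**Step 3. Confinement.** From the entrance time, apply Lemma A.2 to $Z=Y-C_1\varepsilon$. When $Z\le0$, the vector $W$ is bounded, so $|\Delta Y|\le C\bar\eta\le\varepsilon$. We may take $K_t=C/\lambda_{t+1}$, for which $K_t^2\eta\tau\le Ch\tau$. By (12), the lemma applies with $D=L_t=\varepsilon$ and $\theta_t=c\varepsilon\log(t+2)/\bar\eta$.

For small $\bar\eta$, it gives $Y\le(C_1+2)\varepsilon$ until $\min\{t_1,t_3\}$, except with probability $\delta$. Then $|W-W^\star|\le C\sqrt\varepsilon$. Finally, $e^{\alpha_v}/(M\lambda)=W_v+O(\zeta)$, and $t_1=\infty$ on the event of Lemma A.3. Taking $\varepsilon$ small proves the lemma. ∎

**Proof of Theorem 2(a).** Let $a^\star=\min\{a,(1-a)/2\}$ and $\lambda_t=(t+1)^{a^\star}$. For large $t$ we have $\eta_t=\gamma(t+1)^{-a}$, so

$$
\hat\chi_1\to\chi_1=\gamma\,1\{a\le\tfrac13\},\qquad\hat\chi_2\to\chi_2=\frac{a^\star}\gamma\,1\{a\ge\tfrac13\}.
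$$

Also $\sum_th_t=\infty$, because $a+2a^\star\le1$. Apply Lemma A.6 with a large $t_2$, with $t_3=\infty$, and with $\varepsilon_1\le\frac12\min_vW_v^\star$. Taking logarithms proves (a). ∎

**Proof of Theorem 2(b).** Here $\chi_1=\gamma$ and $\chi_2=1/(3\gamma)$. Taking the inner product of (11) with $W^\star$ gives

$$
k=\gamma\langle\nu,W^\star\rangle+\|W^\star\|^2/(3\gamma).
$$

Put $y=|W^\star|_1/(k\Lambda)$. Substituting (9), $\gamma=\sigma^2/(J\Lambda)$ and $\Lambda^3=3\sigma^4/(2kJ)$ yields

$$
2=\big(1+O_*(1/M)\big)(y+y^2).
$$

Hence $y=1+O_*(1/M)$. The argument for (a), with $\varepsilon_1\le\Lambda/M$ as well, proves (b). ∎

**Proof of Theorem 2(c).** By the argument for (a), for large $n$ we have $\min_vu_v(n)\ge cn^{1/3}$ except with probability $4\delta$. Continue for $\lceil L\log n\rceil$ steps with step size $\bar\eta$ and batch size $\lceil n^{2/3}\rceil$. For fixed $L$ and large $n$, this is admissible and uses $o(n)$ samples.

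Before $t_1$, each step changes $u$ by $O(1)$, so $|\ell|\le Cn^{-1/3}$ throughout the continuation. Iterating (6), conditionally on the state at time $n$, gives at the final time $t$

$$
\mathbb E\big[|\beta(t)|^2\,1\{t_1>t\}\big]\le(1-c\bar\eta)^{L\log n}+Cn^{-2/3}.
$$

Take $L=1/(c\bar\eta)$. Markov's inequality, Lemma A.3 and (2) then give $\mathcal R\le C'n^{-2/3}$ with the required probability. ∎

**Proof of Theorem 3.** Let $t_3=\lfloor e^{\bar\eta/\tau}\rfloor-2$, and continue with any deterministic admissible schedule after $t_3$. Take $t_2=t_0=\lceil S/\eta\rceil$. If $t_2>t_3$, the stated window is empty for a large enough constant, so assume $t_2\le t_3$.

Take $\lambda_t=1/\tau$, which is at least $1/\zeta$ for small $\bar\eta$. Then $(\chi_1,\chi_2)=(1,0)$, $W^\star=1/\nu$ and $h_t=\eta\tau^2$. Lemma A.3 gives $|u(t_2)|\le C'$. For small enough $\varepsilon_1$, Lemma A.6 therefore yields

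$$
\Big|\alpha_v(t)-\log\frac M{\tau\nu_v}\Big|\le\varepsilon\qquad\text{for }\ \frac{C'}{\eta\tau^2}\le t\le t_3 .
$$

Substituting the formula for $\nu_v$ from Lemma A.5 completes the proof. ∎

### A.5 Proof of Proposition 4: The zero-valued sink

Fix $v$, and let $X=(\ell_v/s_v)^2=M^2e^{-2\alpha_v}$. With $\beta=0$ we have $|F_v|\le Cs_v$. Convexity and Lemma A.1 give

$$
\mathbb E_tF_v=\pi_vs_v\mathbb E[\langle\nabla\varphi_v(\ell_vx),x\rangle\mid v]\ge\frac{\pi_vs_v}{\ell_v}\mathbb E[\varphi_v(\ell_vx)\mid v]\ge cs_v\ell_v .
$$

Since $X_{t+1}=X_te^{-2\eta\ell_vF_v}$, for small $\bar\eta$ we get

$$
\mathbb E_t\Delta X\le X\big(-2c\eta s_v\ell_v^2+C\eta^2s_v^2\ell_v^2\big)\le-c\eta s_v^3X^2 .
$$

Thus $X$ is a nonnegative supermartingale, and it never exceeds $X_0/\delta$ except with probability $\delta$. Below that level, $s_v\ge c'$.

Let $y_t=\mathbb E[X_t\,1\{\max_{i\le t}X_i\le X_0/\delta\}]$. Jensen's inequality gives $y_{t+1}\le y_t-c'\eta_ty_t^2$, and hence $y_t\le1/(c'S_t)$. By Markov's inequality and a union bound over $v$, we have $M^2e^{-2\alpha_v(t)}\le C'/S_t$ for all $v$ with the required probability. This is the bound on the logits. The bound on the risk follows from (2) and $\ell_v^2\le X$. ∎
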